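# A Fixed-Parameter Algorithm for #SAT with Parameter Nest-Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce the *nest-treewidth* of a CNF formula. This parameter never exceeds the incidence treewidth or the nest-set width, and it equals 1 on a class of formulas where both are unbounded. Given a decomposition of width $k$, we count satisfying assignments in time $2^k$ times a polynomial in the input size. This extends the best known dependence on incidence treewidth to a strictly more general parameter. If no decomposition is given, our algorithm takes time $2^{\mathcal{O}(k)}$ times a polynomial, where $k$ is the nest-treewidth. Finding a decomposition of minimum width is fixed-parameter tractable as well.

## 1 Introduction

The problem #SAT asks how many truth assignments satisfy a given formula in conjunctive normal form (CNF). It is #P-complete [20], so one looks for structural properties of formulas that make counting feasible. Many such properties concern the *incidence graph*, which joins each clause to the variables occurring in it.

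Samer and Szeider [15] solved #SAT in time $\mathcal{O}(4^k\,k\,l\,N)$, at unit cost per arithmetic operation. Here a nice tree-decomposition of the incidence graph with width $k$ and $N$ nodes is given, and $l$ bounds the size of the clauses. Slivovsky and Szeider [18] reduced the exponential factor to $2^k$. A smaller base would give an algorithm for $n$-variable CNF formulas with running time $(2-\varepsilon)^n$ times a polynomial, and no such algorithm is known. The recently announced subexponential algorithms for bounded clause size (see [8]) do not provide one. We therefore keep the base and decrease the parameter in the exponent.

Our starting point is a second tractable class. A formula is *$\beta$-acyclic* if its variables can be removed one at a time so that, whenever a variable is removed, the remaining variable sets of the clauses containing it are linearly ordered by inclusion. Brault-Baron, Capelli, and Mengel [2] showed that #SAT is polynomial for such formulas, although their incidence treewidth is unbounded. Lanzinger [12] allowed a whole set of variables, a *nest-set*, to be removed in one step. His *nest-set width* measures these sets by their cardinality, and he proved that SAT is fixed-parameter tractable for this parameter. Nest-set width and incidence treewidth are incomparable [12].

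In this paper we measure a nest-set by the treewidth of the part of the incidence graph that it spans with its clauses. We call the resulting parameter *nest-treewidth* and a witness for it a *nest-decomposition*. Writing $\|F\|$ for the length of a formula $F$, we prove the following.

- Given a nest-decomposition of width $k$ with $N$ nodes, we can count the satisfying assignments of $F$ in time $2^k N\,\|F\|^{\mathcal{O}(1)}$ (Theorem 1).
- If $F$ has nest-treewidth $k$, we can find a nest-decomposition of width at most $3k+1$ in time $2^{\mathcal{O}(k)}\|F\|^{\mathcal{O}(1)}$, and one of width $k$ in time $2^{\mathcal{O}(k^3)}\|F\|^{\mathcal{O}(1)}$ (Theorem 2).

All algorithms are deterministic, and the time bounds include the cost of arithmetic.

A nice tree-decomposition of the incidence graph is a nest-decomposition with a single step. Hence Theorem 1 contains the bounds of [15, 18], up to the polynomial factor, which is larger in our case. The extension is strict: nest-treewidth can be 1 while incidence treewidth, incidence clique-width, and nest-set width are all arbitrarily large (Proposition 1). We also obtain that #SAT is fixed-parameter tractable for nest-set width, which to our knowledge is new. The closest result, due to Capelli et al. [3], gives polynomial-time counting for each fixed nest-set width, with a degree that depends on the width.

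The counting algorithm builds on known ideas. Its tables use inclusion–exclusion to make joins cheap, as in [18, 21]; weighted constraints under incidence treewidth were studied in [6]. Updating weights by quotients comes from [2], and we avoid division by zero with truncated power series, in the manner of Strassen [19]. That nest-sets can be removed greedily was observed in [12]. The main new ingredient is the search for a nest-set of small treewidth. Such a set may be arbitrarily large and may have arbitrarily many neighbors, so neither a search over small sets nor a search over small separators applies directly.

Other approaches to #SAT use different structure. The problem is polynomial for fixed incidence clique-width [17], but already SAT is W[1]-hard for that parameter [13]. The bounds for MIM-width [14] and $\beta$-hyperorder width [3] require a given decomposition or ordering, and their degree grows with the width. Fixed-parameter algorithms are known for signed clique-width [5], consensus treewidth [7], and strong backdoors to bounded treewidth [9]. A recent preprint [4] finds small deletion sets to $\beta$-acyclicity. We do not claim to subsume these results.

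## 2 Preliminaries

### 2.1 Tree-Decompositions

A *tree-decomposition* $(T,\chi)$ of a graph $G$ assigns a *bag* $\chi(t)\subseteq V(G)$ to each node $t$ of a tree $T$. Each edge of $G$ must lie in some bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and $tw(G)$ is the least possible width. Treewidth does not increase under taking subgraphs, and $tw(K_{k+1,k+1})=k+1$.

A rooted tree-decomposition is *nice* if each of its nodes is one of the following:

1. a *leaf node*;
2. a *join node*, which has two children with the same bag as its own;
3. an *introduce node* or a *forget node*, which has one child and whose bag arises from the child's bag by adding or removing one vertex, respectively.

A tree-decomposition can be made nice in polynomial time without increasing its width [10].

We use two algorithms that take a graph $G$ and an integer $k$, and either return a tree-decomposition or correctly report $tw(G)>k$. Korhonen's algorithm [11] returns width at most $2k+1$ and takes time $2^{\mathcal{O}(k)}|V(G)|$. Bodlaender's algorithm [1] returns width at most $k$ and takes time $2^{\mathcal{O}(k^3)}|V(G)|$.

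### 2.2 Propositional Satisfiability and #SAT

A *clause* is a set of literals, and a *formula* $F$ is a set of clauses. We write $var(C)$ and $var(F)$ for the sets of variables occurring in a clause $C$ and in $F$. Throughout, $F$ has $n\ge 1$ variables and $m$ clauses. We assume that no clause contains both a variable and its negation. Such clauses can be deleted if we double the count for each variable that disappears, and this increases none of the widths defined below.

An assignment $\tau:X\to\{0,1\}$ *satisfies* $C$ if it makes some literal of $C$ true; literals on variables outside $X$ are ignored. The number of assignments to $var(F)$ that satisfy all clauses is $\#(F)$. We write $C|_X$ for the set of literals of $C$ whose variables belong to $X$.

For a variable $x$, let $cl(x)$ be the set of clauses in which $x$ occurs, and put $cl(S)=\bigcup_{x\in S}cl(x)$. From now on $G$ is the incidence graph of $F$. It has vertex set $F\cup var(F)$ and joins each $x$ to the clauses in $cl(x)$. The *incidence treewidth* is $tw^*(F)=tw(G)$. For $S\subseteq var(F)$, let $G_S$ be the subgraph of $G$ induced by $S\cup cl(S)$.

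### 2.3 Parameterization

A *chain* is a family of sets that is linearly ordered by inclusion. Let $\emptyset\ne S\subseteq X\subseteq var(F)$. Following [12], we call $S$ a *nest-set of $X$* if the sets $var(C)\cap(X\setminus S)$, for $C\in cl(S)$, form a chain. The *width* of $S$ is $tw(G_S)$.

For example, take the clauses $\{u,\neg v,a,b,c\}$, $\{v,w,\neg a,b\}$, and $\{\neg w,\neg u,a\}$, and let $X$ consist of all six variables. Then $S=\{u,v,w\}$ is a nest-set of $X$, because $\{a,b,c\}\supseteq\{a,b\}\supseteq\{a\}$. Its width is 2, since $G_S$ is a cycle.

A *crossing* of $S$ is a tuple $(C,C',x,x')$ with $C,C'\in cl(S)$ and $x,x'\in X\setminus S$ such that $x$ occurs in $C$ but not in $C'$, and $x'$ occurs in $C'$ but not in $C$. The following three statements are equivalent:

- $S$ is a nest-set of $X$;
- $S$ has no crossing;
- the sets $cl(x)\cap cl(S)$, for $x\in X\setminus S$, form a chain.

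An *elimination ordering* is an ordered partition $(S_1,\dots,S_q)$ of $var(F)$ in which each $S_i$ is a nest-set of $X_i=S_i\cup\dots\cup S_q$. The *nest-set width* $nsw(F)$ is the minimum of $\max_i|S_i|$ over all elimination orderings, and $F$ is $\beta$-acyclic if $nsw(F)=1$ [12]. We define the *nest-treewidth* $ntw(F)$ as the minimum of $\max_i tw(G_{S_i})$ over all elimination orderings.

A *nest-decomposition* consists of an elimination ordering and a nice tree-decomposition of each $G_{S_i}$. Its *width* is the largest width of these tree-decompositions, and its *number of nodes* is their total number of nodes.

**Proposition 1** *Every formula $F$ satisfies $ntw(F)\le\min\{tw^*(F),nsw(F)\}$. For every $r\ge3$ there is a formula $F$ with $ntw(F)=1$ such that $var(F)$ has no nest-set with fewer than $r-1$ variables, and the treewidth, clique-width, and MIM-width of the incidence graph are at least $r$.*

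*Proof.* The ordering with $S_1=var(F)$ gives $ntw(F)\le tw^*(F)$. The bags $S\cup\{C\}$, for $C\in cl(S)$, give $tw(G_S)\le|S|$, and hence $ntw(F)\le nsw(F)$.

The incidence graphs of $\beta$-acyclic formulas have unbounded MIM-width [2], and therefore unbounded clique-width and treewidth [22]. Choose a $\beta$-acyclic formula $F_0$ for which all three are at least $r$. For each $x\in var(F_0)$, add new variables $x_1,\dots,x_{r-1}$ and the cycle of clauses $\{x,x_1\},\{x_1,x_2\},\dots,\{x_{r-1},x\}$. Call the result $F$. The three widths do not decrease, as the incidence graph of $F_0$ is an induced subgraph of $G$.

Each set $\{x_1,\dots,x_{r-1}\}$ is a nest-set whose graph is a path. After these sets are removed, each new clause has at most one variable left. So the variables of $F_0$ can be removed singly, in the same order as in $F_0$, and the graph of a single variable is a star. Thus $ntw(F)=1$.

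Finally, every nest-set $S$ of $var(F)$ meets one of the added cycles. Suppose it misses two variables of that cycle, and take a maximal run of consecutive variables of the cycle that lie in $S$. The two clauses at the ends of the run, together with their variables outside $S$, form a crossing. Hence $|S|\ge r-1$. □

The next lemma adapts [12, Lemma 3.5] and allows us to choose nest-sets greedily.

**Lemma 1** *If $ntw(F)\le k$, then every non-empty $X\subseteq var(F)$ has a nest-set of width at most $k$.*

*Proof.* Take an elimination ordering that witnesses $ntw(F)\le k$. Let $i$ be the least index for which $S=S_i\cap X$ is non-empty. Then $X\subseteq X_i$, so $X\setminus S\subseteq X_i\setminus S_i$. Since also $cl(S)\subseteq cl(S_i)$, a crossing of $S$ in $X$ would be a crossing of $S_i$ in $X_i$. Moreover, $G_S$ is a subgraph of $G_{S_i}$. □

## 3 The Fixed-Parameter Algorithm

We compute in the ring
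$$R=\mathbb{Z}_M[\xi]/(\xi^{m+1}),\qquad M=2^{n+1}+1 .$$
An element is *normal* if its constant coefficient is 1. Since $M$ is odd, an element with constant coefficient $2^j$ can be written as $2^j(1-a)$ with $a^{m+1}=0$. It therefore has the inverse $2^{-j}(1+a+\dots+a^m)$. A *ring operation* is an addition, a subtraction, a multiplication, or a division by such an element. Each takes time polynomial in $n$ and $m$.

We first treat a single set $S$ of variables. For weights $u:cl(S)\to R$, put
$$z(S,u)=\sum_{\tau:S\to\{0,1\}}\ \prod_{\substack{C\in cl(S)\\ \tau\text{ does not satisfy }C}}u(C).$$

Let $(T,\chi)$ be a nice tree-decomposition of $G_S$. For a node $t$, let $V_t$ be the union of the bags in the subtree rooted at $t$. Let $\chi_v(t)$ and $\chi_c(t)$ be the sets of variables and of clauses in $\chi(t)$, respectively. A *row* of $t$ is a pair $(\alpha,A)$ with $\alpha:\chi_v(t)\to\{0,1\}$ and $A\subseteq\chi_c(t)$. The row is *admissible* if $\alpha$ satisfies no clause of $A$.

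An *extension* of the row is a pair $(\tau,B)$, where $\tau$ is an assignment to the variables in $V_t$ and $B$ is a set of clauses in $V_t$, such that:

1. $\tau$ agrees with $\alpha$, and $B\cap\chi(t)=A$;
2. $\tau$ satisfies no clause of $B$.

The *value* of the extension is $\prod_{C\in B\setminus\chi(t)}(u(C)-1)$. Let $s(t,\alpha,A)$ be the sum of the values of all extensions of $(\alpha,A)$. A row that is not admissible has no extension, so its sum is 0.

**Lemma 2** *If $t$ is a* join node *with children $t_1,t_2$, then every row satisfies*
$$s(t,\alpha,A)=s(t_1,\alpha,A)\cdot s(t_2,\alpha,A).$$

*Proof.* We have $V_{t_1}\cap V_{t_2}=\chi(t)$, and each edge with both ends in $V_t$ lies within $V_{t_1}$ or within $V_{t_2}$. Condition 2 can be checked edge by edge. So restricting an extension to $V_{t_1}$ and to $V_{t_2}$ gives a bijection between the extensions at $t$ and the pairs of extensions at $t_1$ and $t_2$. The sets $V_{t_1}\setminus\chi(t)$ and $V_{t_2}\setminus\chi(t)$ are disjoint, so the values multiply. □

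**Lemma 3** *Let $(\alpha,A)$ be an admissible row of $t$.*

(a) *If $t$ is an* introduce node *with child $t'$, then $s(t,\alpha,A)=s(t',\alpha|_{\chi_v(t')},A\cap\chi(t'))$.*

(b) *If $t$ is a* leaf node*, then $s(t,\alpha,A)=1$.*

*Proof.* (a) The introduced vertex is not in $V_{t'}$, and all its neighbors in $V_t$ belong to $\chi(t)$. Admissibility thus guarantees Condition 2 on its edges. Hence restriction to $V_{t'}$ is a bijection between the extensions of the two rows, and it preserves values.

(b) The only extension is $(\alpha,A)$ itself, and its value is 1. □

**Lemma 4** *Let $t$ be a* forget node *with child $t'$.*

(a) *If a variable $x$ is forgotten, then*
$$s(t,\alpha,A)=s(t',\alpha\cup\{(x,0)\},A)+s(t',\alpha\cup\{(x,1)\},A).$$

(b) *If a clause $C$ is forgotten, then*
$$s(t,\alpha,A)=s(t',\alpha,A)+(u(C)-1)\,s(t',\alpha,A\cup\{C\}).$$

*Proof.* Here $V_t=V_{t'}$. In (a) we split the extensions according to $\tau(x)$. In (b) we split them according to whether $C\in B$. If $C\in B$, the value at $t$ has the additional factor $u(C)-1$. □

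**Lemma 5** *Given a nice tree-decomposition of $G_S$ of width at most $k$ with $N_S$ nodes, we can compute $z(S,u)$ with $\mathcal{O}(2^kN_S)$ ring operations and in time $2^kN_S\,\|F\|^{\mathcal{O}(1)}$.*

*Proof.* Add a path of forget nodes above the root so that the new root $r$ has an empty bag. The new nodes have $\mathcal{O}(2^k)$ rows in total, and every other node has at most $2^{k+1}$ rows. We compute all sums from the leaves upwards. By Lemmas 2–4, a row takes one admissibility test and $\mathcal{O}(1)$ ring operations.

At the root,
$$s(r,\emptyset,\emptyset)=\sum_{\tau}\sum_{B}\prod_{C\in B}(u(C)-1),$$
where $B$ ranges over the sets of clauses in $cl(S)$ not satisfied by $\tau$. The inner sum is the product of $1+(u(C)-1)$ over these clauses. Hence $s(r,\emptyset,\emptyset)=z(S,u)$. □

Next we show that a nest-set can be summed out by changing only the weights of existing clauses. For $X\subseteq var(F)$ and $w:F\to R$, put
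$$Z(X,w)=\sum_{\tau:X\to\{0,1\}}\ \prod_{\substack{C\in F\\ \tau\text{ does not satisfy }C}}w(C).$$
We call $w$ *normal* if all its values are normal.

**Lemma 6** *Let $S$ be a nest-set of $X$, and let $w$ be normal. We can compute $c\in R$ and a normal $w'$ with*
$$Z(X,w)=c\cdot Z(X\setminus S,w'),$$
*using at most $m+1$ evaluations of $z(S,\cdot)$, at most $m$ divisions, and polynomial additional time.*

*Proof.* Put $Y=X\setminus S$ and $\mathcal{D}=\{\emptyset\}\cup\{C|_Y : C\in cl(S)\}$. For an assignment $\beta$ to $Y$, let $\mathcal{D}_\beta$ be the set of members of $\mathcal{D}$ that $\beta$ does not satisfy.

We claim that $\mathcal{D}_\beta$ is a chain. Let $D,D'\in\mathcal{D}_\beta$. As $S$ is a nest-set, we may assume $var(D)\subseteq var(D')$. All literals of $D$ and $D'$ are false under $\beta$, so the two sets contain the same literal on each common variable. Thus $D\subseteq D'$, which proves the claim. If $D_\beta$ denotes the largest member of $\mathcal{D}_\beta$, it follows that
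$$\mathcal{D}_\beta=\{D\in\mathcal{D}: D\subseteq D_\beta\}.\tag{1}$$

Every $D\in\mathcal{D}$ is left unsatisfied by some $\beta$, because it contains no complementary literals. Hence the members of $\mathcal{D}$ contained in $D$ form a chain. For $D\ne\emptyset$, let $D^-$ be the largest of them other than $D$.

For $D\in\mathcal{D}$ and $C\in cl(S)$, put $u_D(C)=w(C)$ if $C|_Y\subseteq D$, and $u_D(C)=1$ otherwise. Let $z_D=z(S,u_D)$. This is a sum of $2^{|S|}$ normal elements, so its constant coefficient is $2^{|S|}$. Consequently, each quotient $z_D/z_{D^-}$ exists and is normal.

For each non-empty $D\in\mathcal{D}$, choose one clause $C_D\in cl(S)$ with $C_D|_Y=D$. Put $c=z_\emptyset$ and
$$w'(C)=\begin{cases} z_D/z_{D^-} & \text{if } C=C_D;\\ 1 & \text{if } C\in cl(S)\text{ is not chosen};\\ w(C) & \text{if } C\notin cl(S).\end{cases}$$

Now fix $\beta$. By (1), a clause $C\in cl(S)$ is not satisfied by $\beta$ exactly when $C|_Y\subseteq D_\beta$. Therefore
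$$\sum_{\tau:S\to\{0,1\}}\ \prod_{\substack{C\in cl(S)\\ \tau\cup\beta\text{ does not satisfy }C}}w(C)=z_{D_\beta}.$$
Write $\mathcal{D}_\beta$ as $\emptyset=D_0\subset\dots\subset D_j=D_\beta$. By (1) we have $D_i^-=D_{i-1}$, and so
$$z_{D_\beta}=z_\emptyset\prod_{i=1}^{j}\frac{z_{D_i}}{z_{D_{i-1}}}=c\prod_{\substack{C\in cl(S)\\ \beta\text{ does not satisfy }C}}w'(C).$$
A clause outside $cl(S)$ keeps its weight, and it is satisfied by $\tau\cup\beta$ exactly when it is satisfied by $\beta$. Multiplying by the weights of the unsatisfied clauses outside $cl(S)$ and summing over $\beta$ gives the required identity. □

**Theorem 1** *Given a CNF formula $F$ with $m$ clauses and a nest-decomposition of $F$ of width $k$ with $N$ nodes, we can compute $\#(F)$ with $\mathcal{O}(2^k\,m\,N)$ ring operations and in time $2^kN\,\|F\|^{\mathcal{O}(1)}$. Within the same time we obtain, for every $j$, the number of assignments that leave exactly $j$ clauses unsatisfied.*

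*Proof.* Call these numbers $a_0,\dots,a_m$, so that $\#(F)=a_0$. Let $w_0$ give each clause the normal weight $1+\xi$. Then
$$Z(var(F),w_0)=\sum_{j=0}^m a_j(1+\xi)^j .$$

Apply Lemma 6 to $S_1,\dots,S_q$ in turn, evaluating $z$ by Lemma 5. This yields $c_1,\dots,c_q\in R$ and final weights $w_q$ with
$$Z(var(F),w_0)=c_1\cdots c_q\cdot Z(\emptyset,w_q)=c_1\cdots c_q\prod_{C\in F}w_q(C).$$
Each tree-decomposition is processed at most $m+1$ times, which gives the stated bounds.

The integer polynomial $\sum_j a_j(1+\xi)^j$ has degree at most $m$, so its image in $R$ determines all its coefficients modulo $M$. Expanding it in powers of $1+\xi$ gives each $a_j$ modulo $M$. Since $0\le a_j\le2^n<M$, this determines $a_j$. □

## 4 The Decomposition Algorithm

For this section, fix a non-empty set $X\subseteq var(F)$ and an integer $k\ge1$. Nest-sets and crossings refer to $X$. Our aim is to find a nest-set of small width.

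We will guess two variables outside the unknown nest-set. They identify a set of clauses and a set of variables whose deletion separates the nest-set from the rest of the graph. We then assemble a nest-set from the remaining components and correct wrong choices by branching.

A *pivot pair* is a pair $(P,Q)$ in which each of $P$ and $Q$ is either empty or equal to $cl(b)$ for some $b\in X$. There are at most $(n+1)^2$ pivot pairs. For a given pivot pair and a non-empty $I\subseteq X$, put
$$E(I)=cl(I)\cap P,$$
$$H(I)=\{x\in X\setminus I:\ cl(I)\cap(P\cup Q)\subseteq cl(x)\ \text{ and }\ |cl(x)\cap Q|>k\}.$$
Note that every variable of $H(I)$ occurs in every clause of $E(I)$. Let $G(I)$ be the subgraph of $G$ induced by $(F\setminus P)\cup(X\setminus H(I))$.

Let $\mathcal{L}$ be a chain of subsets of $E(I)$ with $\emptyset\in\mathcal{L}$. A variable $x\in X\setminus H(I)$ is a *source* if $x\in I$ or $cl(x)\cap E(I)\notin\mathcal{L}$. A component of $G(I)$ is *selected* if it contains a source. The *candidate* $S(I,\mathcal{L})$ is the set of all variables in selected components. It contains $I$, so it is non-empty. We call a candidate $S$ *closed* if $cl(S)\cap P\subseteq E(I)$.

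**Lemma 7** *Let $S=S(I,\mathcal{L})$ be closed.*

(a) *The components of $G_S-E(I)$ are the selected components.*

(b) *Every crossing $(C,C',x,x')$ of $S$ has $x,x'\in H(I)$, and $C$ and $C'$ lie in selected components.*

*Proof.* Write $E=E(I)$ and $H=H(I)$.

(a) A clause of $cl(S)\setminus E$ is not in $P$, so it belongs to the same component of $G(I)$ as its neighbors in $S$. Conversely, a selected component is connected and contains a variable, so each of its clauses has a neighbor in $S$. The claim follows because $G(I)$ and $G_S$ are induced subgraphs.

(b) Suppose $x\notin H$. As $x\notin S$, it lies in an unselected component. Thus $cl(x)\cap E\in\mathcal{L}$, and (a) gives $C\in E$. Since $x'$ does not occur in $C$, we have $x'\notin H$. The same reasoning now gives $cl(x')\cap E\in\mathcal{L}$ and $C'\in E$. But $C$ and $C'$ show that these two members of $\mathcal{L}$ are incomparable, a contradiction.

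So $x\in H$, and by symmetry $x'\in H$. Both variables then occur in all clauses of $E$. Hence $C,C'\notin E$, and (a) applies. □

Let $S^*$ be a nest-set of width at most $k$, and put $F^*=cl(S^*)$. The *trace* of a variable $x\in X\setminus S^*$ is $tr(x)=cl(x)\cap F^*$. Recall that the traces form a chain. We call $x$ *light* if $|tr(x)|\le k$, and *heavy* otherwise.

Adding a variable $x$ to a set $I$ is *productive* if $x\in H(I)$ or $cl(x)\cap P\not\subseteq E(I)$. In both cases $x\notin I$.

**Lemma 8** *For every nest-set $S^*$ of width at most $k$, there is a pivot pair such that the following statements hold for all non-empty $I\subseteq S^*$.*

(a) *$|E(I)|\le k$, and all heavy variables belong to $H(I)$.*

(b) *Each component of $G(I)$ is either contained in $S^*\cup F^*$ or disjoint from it.*

(c) *Starting from $I$, at most $2k$ successive productive additions of variables of $S^*$ are possible.*

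*Proof.* Let $P=cl(b)$ for a light variable $b$ with largest trace, and let $Q=cl(b')$ for a heavy variable $b'$ with smallest trace. If there is no variable of the required kind, take the empty set instead.

Then $|P\cap F^*|\le k$. Since the traces form a chain, every light variable $x$ has $tr(x)\subseteq P$. For the same reason, every heavy variable $x$ has $(P\cup Q)\cap F^*\subseteq cl(x)$ and $|cl(x)\cap Q|\ge|tr(b')|>k$. As $cl(I)\subseteq F^*$, this proves (a).

For (b), consider an edge of $G(I)$ between a variable $x$ and a clause $C$. If $x\in S^*$, then $C\in F^*$. Suppose that $C\in F^*$ but $x\notin S^*$. Since $x\notin H(I)$, it is light by (a). Then $C\in tr(x)\subseteq P$, although $G(I)$ contains no clause of $P$. So no edge of $G(I)$ leaves $S^*\cup F^*$.

For (c), an addition with $cl(x)\cap P\not\subseteq E(I)$ enlarges $E(I)$. By (a), this happens at most $k$ times. Let $x_1,\dots,x_j$ be, in order, the added variables that belong to the current set $H(I)$ when they are added. The variable $x_1$ occurs in at least $k+1$ clauses of $Q$. Once $x_1$ is added, these clauses belong to $cl(I)\cap Q$, so $x_2,\dots,x_j$ occur in all of them as well. Hence $G_{S^*}$ contains $K_{j,k+1}$. Since $tw(G_{S^*})\le k$, we get $j\le k$. □

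**Lemma 9** *In time $2^{\mathcal{O}(k)}\|F\|^{\mathcal{O}(1)}$ we can either find a nest-set $S$ of $X$ with a tree-decomposition of $G_S$ of width at most $3k+1$, or conclude that $X$ has no nest-set of width at most $k$.*

*Proof.* We use a recursive procedure with arguments $I,O\subseteq X$, which record variables guessed to be inside and outside the nest-set. It is started with $(\{x\},\emptyset)$ for every $x\in X$ and every pivot pair. Calls at depth greater than $3k$ are discarded. To *include* $x$ means to call the procedure on $(I\cup\{x\},O)$, and to *exclude* $x$ means to call it on $(I,O\cup\{x\})$.

A call computes $E=E(I)$ and
$$\mathcal{L}=\{\emptyset\}\cup\{cl(o)\cap E: o\in O\}.$$
It is abandoned if $|E|>k$ or if $\mathcal{L}$ is not a chain. Otherwise it computes $S=S(I,\mathcal{L})$ and fixes one source in each selected component. For a vertex $v$ of a selected component, let $\sigma(v)$ be the source fixed there. The call runs Korhonen's algorithm on each selected component and then executes the first applicable rule.

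1. If some selected component is reported to have treewidth greater than $k$, exclude its fixed source.
2. If $S$ is not closed, choose $x\in S$ with $cl(x)\cap P\not\subseteq E$. Branch in two ways: include $x$, or exclude $\sigma(x)$.
3. If $S$ has a crossing, choose one, say $(C,C',x,x')$. Branch in four ways: include $x$, include $x'$, exclude $\sigma(C)$, or exclude $\sigma(C')$.
4. Output $S$. To obtain a tree-decomposition of $G_S$, connect the trees computed for the selected components and add $E$ to every bag.

Rule 3 is well defined by Lemma 7(b). Any output has no crossing, and by Lemma 7(a) it comes with a tree-decomposition of width at most $(2k+1)+k$. Each start leads to $\mathcal{O}(4^{3k})$ calls, so the time bound holds.

It remains to show that there is an output if a nest-set $S^*$ of width at most $k$ exists. Take the pivot pair from Lemma 8. We say that a call is *correct* if $I\subseteq S^*$ and $O\cap S^*=\emptyset$. Any start with $x\in S^*$ is correct. A correct call is not abandoned: $|E|\le k$ by Lemma 8(a), and $\mathcal{L}$ is a chain because $cl(o)\cap E=tr(o)\cap E$ for all $o\in O$.

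A correct call that executes one of Rules 1–3 makes a correct recursive call, as Lemma 8(b) shows in each case.

- In Rule 1, the component is not a subgraph of $G_{S^*}$. It is therefore disjoint from $S^*\cup F^*$, and excluding its source is correct.
- In Rule 2, either $\sigma(x)\notin S^*$, or the component lies in $S^*\cup F^*$ and $x\in S^*$.
- In Rule 3, suppose that $\sigma(C)$ and $\sigma(C')$ both belong to $S^*$. Then $C,C'\in F^*$. As $S^*$ has no crossing, one of $x,x'$ belongs to $S^*$.

Finally, we bound the length of a path of correct calls. Every inclusion is productive, by the choice of $x$ in Rule 2 and by Lemma 7(b) in Rule 3. So there are at most $2k$ inclusions by Lemma 8(c).

Consider a source $\sigma$ excluded on the path. It lies outside $S^*$ and outside $H(I)$, so it is light. It is not in $I$, so $cl(\sigma)\cap E\notin\mathcal{L}$. Since $E\subseteq F^*$, the trace of $\sigma$ is non-empty and differs from the traces of all variables excluded earlier. A chain has at most $k$ non-empty members of size at most $k$, so there are at most $k$ exclusions.

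Thus a path of correct calls reaches Rule 4 at depth at most $3k$. □

**Lemma 10** *In time $2^{\mathcal{O}(k^3)}\|F\|^{\mathcal{O}(1)}$ we can either find a nest-set $S$ of $X$ with a tree-decomposition of $G_S$ of width at most $k$, or conclude that no such nest-set exists.*

*Proof.* We use a procedure with the single argument $I$. It is started with $\{x\}$ for every $x\in X$ and every pivot pair, and calls at depth greater than $2k$ are discarded. A call with $|E(I)|>k$ is abandoned. Otherwise, for each of the at most $k!$ maximal chains $\mathcal{L}$ of subsets of $E(I)$, the call computes $S=S(I,\mathcal{L})$ and executes the first applicable rule.

1. If $S$ is not closed, choose $x\in S$ with $cl(x)\cap P\not\subseteq E(I)$, and recurse on $I\cup\{x\}$.
2. If $S$ has a crossing, choose one, say $(C,C',x,x')$, and recurse on $I\cup\{x\}$ and on $I\cup\{x'\}$.
3. Run Bodlaender's algorithm on $G_S$. If it returns a tree-decomposition, output it together with $S$.

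Every output is as required. Each start leads to $\mathcal{O}((2\cdot k!)^{2k})$ calls, so the time bound holds.

Let $S^*$ be a nest-set of width at most $k$. Take the pivot pair from Lemma 8, and consider a call with $I\subseteq S^*$. It is not abandoned, by Lemma 8(a). The sets $tr(x)\cap E(I)$, for $x\in X\setminus S^*$, form a chain, so they all belong to some maximal chain $\mathcal{L}$. For this $\mathcal{L}$, every source lies in $S^*$, and Lemma 8(b) gives $S\subseteq S^*$.

Rule 1 therefore makes a productive addition of a variable of $S^*$. In Rule 2 we have $C,C'\in F^*$, so one of $x,x'$ belongs to $S^*$, and adding it is productive by Lemma 7(b). By Lemma 8(c), Rule 3 is reached with some $S\subseteq S^*$ at depth at most $2k$. There it produces an output, since $G_S$ is a subgraph of $G_{S^*}$. □

**Theorem 2** *Given a CNF formula $F$, let $k=ntw(F)$. We can compute a nest-decomposition of width at most $3k+1$ in time $2^{\mathcal{O}(k)}\|F\|^{\mathcal{O}(1)}$, and one of width $k$ in time $2^{\mathcal{O}(k^3)}\|F\|^{\mathcal{O}(1)}$. Consequently, $\#(F)$ can be computed from $F$ alone in time $2^{\mathcal{O}(k)}\|F\|^{\mathcal{O}(1)}$, and #SAT is fixed-parameter tractable for the parameters nest-treewidth and nest-set width.*

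*Proof.* For $k'=1,2,\dots$ we make the following attempt. Start with $X=var(F)$. As long as $X$ is non-empty, apply Lemma 9 with parameter $k'$ and remove the resulting nest-set from $X$. The attempt fails if no nest-set is returned.

Each attempt has at most $n$ rounds. By Lemma 1, the attempt with $k'=k$ cannot fail, so the first successful attempt has $k'\le k$. After making its tree-decompositions nice, we have a nest-decomposition of width at most $3k+1$ whose number of nodes is polynomial in $\|F\|$. Using Lemma 10 in place of Lemma 9 gives width $k$.

The bound for $\#(F)$ follows by applying Theorem 1 to the first decomposition. The statement about nest-set width follows from Proposition 1. □

## References

1. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25(6), 1996.
2. J. Brault-Baron, F. Capelli, and S. Mengel. Understanding model counting for β-acyclic CNF-formulas. *STACS 2015*. arXiv:1405.6043.
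3. F. Capelli, N. Carmeli, O. Irwin, and S. Salvati. Direct access for conjunctive queries with negations. arXiv:2310.15800.
4. Chordal bipartite vertex deletion is fixed parameter tractable. Preprint, arXiv:2612.36408, 2026.
5. E. Fischer, J. A. Makowsky, and E. V. Ravve. Counting truth assignments of formulas of bounded tree-width or clique-width. *Discrete Appl. Math.* 156(4), 2008.
6. R. Ganian, E. J. Kim, F. Slivovsky, and S. Szeider. Sum-of-products with default values: algorithms and complexity results. *J. Artif. Intell. Res.* 73, 2022.
7. R. Ganian and S. Szeider. New width parameters for model counting. *SAT 2017*.
8. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699, 2026.
9. S. Gaspers and S. Szeider. Strong backdoors to bounded treewidth SAT. *FOCS 2013*. arXiv:1204.6233.
10. T. Kloks. *Treewidth: Computations and Approximations*. LNCS 842, Springer, 1994.
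11. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS 2021*.
12. M. Lanzinger. Tractability beyond β-acyclicity for conjunctive queries with negation. *PODS 2021*. arXiv:2007.08876.
13. S. Ordyniak, D. Paulusma, and S. Szeider. Satisfiability of acyclic and almost acyclic CNF formulas. *Theor. Comput. Sci.* 481, 2013.
14. S. H. Sæther, J. A. Telle, and M. Vatshelle. Solving #SAT and MaxSAT by dynamic programming. *J. Artif. Intell. Res.* 54, 2015.
15. M. Samer and S. Szeider. A fixed-parameter algorithm for #SAT with parameter incidence treewidth. arXiv:cs/0610174, 2006. See also [16].
16. M. Samer and S. Szeider. Algorithms for propositional model counting. *J. Discrete Algorithms* 8(1), 2010.
17. F. Slivovsky and S. Szeider. Model counting for formulas of bounded clique-width. *ISAAC 2013*. arXiv:1409.8464.
18. F. Slivovsky and S. Szeider. A faster algorithm for propositional model counting parameterized by incidence treewidth. *SAT 2020*.
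19. V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.
20. L. G. Valiant. The complexity of computing the permanent. *Theor. Comput. Sci.* 8(2), 1979.
21. J. M. M. van Rooij, H. L. Bodlaender, and P. Rossmanith. Dynamic programming on tree decompositions using generalised fast subset convolution. *ESA 2009*.
22. M. Vatshelle. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.
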